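# SieveTree: User-Level Hierarchical Decompositions under Pure Differential Privacy, and a Planted-Biclique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $\ell$ independent points from an unknown histogram whose dyadic decomposition tree has at most $k$ splits. We study how well the histogram can be learned when each user's whole record is protected. Error is $\ell$ times the squared Hellinger distance. We fix $\varepsilon$, ignore polylogarithmic factors (including in the domain size), and take $n\gtrsim k$. Call the histogram *dense* if every leaf has mass at least $1/\ell$. For dense histograms, error $k/n$ is attainable under pure differential privacy in exponential time, and under approximate differential privacy in polynomial time.

We present *SieveTree*, a polynomial-time algorithm with pure privacy. Its error is $k/n+k^2/n^{3/2}$ on dense histograms and $k^{3/2}/n$ on all histograms. Assuming the bipartite planted clique conjecture, we prove that the dense bound is optimal for polynomial time, up to $k^{o(1)}$ factors, for $n=k^\nu$ with $1<\nu\le2$ and a suitable $\ell=\Theta(k^3)$. Constant error then takes $k^{4/3\pm o(1)}$ users in the worst case, although about $k$ suffice with unbounded time. The lower bound needs only constant success probability. Under the same conjecture, efficient learning of prediction suffix trees with $k$ nodes under pure privacy also needs $k^{4/3-o(1)}$ sequences.

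## 1 Introduction

A private synopsis of a large domain must decide where to be detailed. Hierarchical decompositions make this decision by splitting the domain recursively. The PrivTree algorithm of Zhang, Xiao and Xie [1] does so under pure differential privacy [2], with a noise scale that is independent of the depth.

We consider the case in which one person contributes many observations. It arises in both applications of [1]:

- In spatial data, a user reports many locations.
- In sequence data, a user's sequence visits many contexts of a Markov model.

PrivTree handles this case by multiplying its noise by the number of contributions. One would hope for more. A tree with $k$ splits has a description of about $k$ bits, up to logarithms, and the exponential mechanism can select it using about $k$ users, however long their records are. That selection takes exponential time. We ask whether an efficient algorithm can do as well.

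**Contributions.** Under a standard average-case conjecture the answer is no, and for dense histograms we determine the exponent of the loss. Table 1 summarizes the results.

**Table 1: Dense histograms, fixed $\varepsilon$, $n\gtrsim k$, polylogarithmic factors omitted.** The lower bound assumes Conjecture 1, $n=k^\nu$ with $1<\nu\le2$, and a suitable $\ell=\Theta(k^3)$.

| Privacy and time | Error | Users for constant error |
|---|---|---|
| Pure, unbounded time (Lemma 3.1) | $k/n$ | $k$ |
| Approximate, polynomial time (Lemma 3.1) | $k/n$ | $k$ |
| Pure, polynomial time: SieveTree (Theorem 3.2) | $k/n+k^2/n^{3/2}$ | $k^{4/3}$ |
| Pure, polynomial time: lower bound (Theorem 4.1) | $k^{2-o(1)}/n^{3/2}$ | $k^{4/3-o(1)}$ |

The closest earlier barrier is due to Georgiev and Hopkins [6]. It concerns sparse mean estimation and requires a very small failure probability. Ours applies to algorithms that succeed with probability $2/3$.

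Specifically:

1. We give a mechanism that answers a batch of threshold queries with constant noise, followed by a rejection step. It is accurate when there are few positives and the queries are weakly correlated on the data. After subsampling, it is purely private on every input. SieveTree is built from it. (Section 3)
2. We prove the conditional lower bound by hiding decoy splits in data that look typical. (Section 4)
3. We extend the conditional lower bound to prediction suffix trees. (Section 5)

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a multiset of user records, and $X+x$ denotes $X$ with record $x$ inserted. An algorithm is *$\varepsilon$-differentially private* if inserting or deleting a record changes the probability of each event by a factor of at most $e^\varepsilon$. Approximate, or $(\varepsilon,\delta)$, privacy also allows an additive $\delta$. The nominal sample size $n$ is a public parameter.

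Our subroutines may abort. We call one *$c$-bounded* if
$$\Pr[\mathcal A(X+x)=o]\le e^c\Pr[\mathcal A(X)=o]$$
for all $X$, all $x$, and all outputs $o$ other than abort. These constants add under adaptive composition, provided that any abort ends the run and nothing else is released. The next lemma adapts an observation of Ghazi et al. [8].

**Lemma 2.1.** *Let $\mathcal A$ be 2-bounded and $\varepsilon\le1$. Keep each record independently with probability $q=\varepsilon/9$. Abort with probability $1/10$, and otherwise run $\mathcal A$ on the kept records. This procedure is $\varepsilon$-differentially private.*

Proofs not given in the text are in the appendix. As usual, we assume exact sampling from elementary real distributions. Convex programs are solved only approximately.

### 2.2 Spatial Decompositions

The domain is $\{0,1\}^h$. A *cell* is the set of points with a given prefix, and its two children extend the prefix by one bit. A *$k$-histogram* is a distribution $f$ that is uniform within each leaf of some tree of cells with at most $k$ internal nodes. A record consists of $\ell$ independent points from $f$, and records are independent. We call $f$ *dense* if each leaf of its tree has mass at least $1/\ell$.

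Let $H^2(f,g)=\frac12\sum_y(\sqrt{f(y)}-\sqrt{g(y)})^2$. We measure error by $\ell H^2(f,\hat f)$. This is the scale relevant to synthetic records, because the laws of two whole records are at squared Hellinger distance $1-(1-H^2(f,\hat f))^\ell$.

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polynomial in $h$ and in the logarithms of the other parameters. We write $C$ for absolute constants and $c_u(x)$ for the number of points of record $x$ in cell $u$.

## 3 Private Spatial Decompositions

### 3.1 Standard Approaches Revisited

Known tools give the parametric rate once either efficiency or purity is dropped.

**Lemma 3.1.** *Fix $\varepsilon\le1$, and let $n$ exceed $k$ by a sufficiently large polylogarithmic factor. Error $\tilde O(k/n)$ is attainable with probability $4/5$:*

*(a) for all $k$-histograms, under $\varepsilon$-differential privacy with unbounded time;*

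*(b) for dense $k$-histograms, under $(\varepsilon,\delta)$-differential privacy in polynomial time.*

Part (b) uses the sparse vector technique (SVT), whose noise for $k$ positive answers grows as $\sqrt k$. Under pure privacy, its noise grows as $k$. On cells that hold about one point per user, that noise produces error about $k\cdot(k/n)^2$, so this route needs $k^{3/2}$ users.

### 3.2 Rationale Behind the Solution

Suppose that we answer threshold queries with independent noise. By Lemma 2.1, it suffices to ensure that no answer vector is much likelier on the dataset than on its subsets. Rejection sampling can enforce this by lowering the probability of any offending answer. The difficulty is that there are exponentially many subsets. With logistic noise, a fractional version of the search becomes a concave maximization, provided that the queries are weakly correlated.

Let $a_1,\dots,a_d$ be public real functions of a record. Let $A$ be the $d\times|X|$ matrix with entries $a_j(x)$. For weights $w\in[0,1]^X$ and answers $o\in\{0,1\}^d$, put
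$$\Lambda_o(w)=\sum_{j}\Big(\ln\big(1+e^{(Aw)_j}\big)-o_j(Aw)_j\Big).$$
This convex function is the negative log-probability of $o$ when the bits are independent and bit $j$ equals 1 with probability $p_j(w)=1/(1+e^{-(Aw)_j})$.

Fix a bound $t\ge1$ on the number of positives, and $\alpha,\beta\in(0,1/2]$. Define
$$K=t\ln(d+1)+2\ln(1/\beta),\qquad \pi(w)=\alpha\sum_{x\in X}\big((1-w_x)+(1-w_x)^2\big),$$
$$U_o(X)=\max_{w\in[0,1]^X}\big\{\min(K,\Lambda_o(w))-\pi(w)\big\}.$$
We measure correlation by a semidefinite program over symmetric matrices $E$:
$$\rho(X)=\min\big\{r:\ AA^\top\preceq rI+E,\ \ \max_{i,j}|E_{ij}|\le r/K\big\}.$$
This is a dual form of the sparse eigenvalue relaxation of [12]. Inserting a record adds a positive semidefinite matrix to $AA^\top$, so it cannot decrease $\rho$.

**Lemma 3.2.** *Let $\kappa_j=p_j(w)(1-p_j(w))$. If $\sum_j\kappa_j\le K$, then $\nabla^2\Lambda_o(w)\preceq\frac54\rho(X)I$. The hypothesis holds whenever $\Lambda_o(w)\le K$.*

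Finally, let
$$V_o(X)=\max\big\{U_o(X),\ K\min(1,\,2\rho(X)/\alpha-1)\big\}.$$
The second term makes $V_o=K$ on inputs where $U_o$ might be hard to compute.

### 3.3 The Sieve Algorithm

Let $\mathcal S$ be the set of vectors in $\{0,1\}^d$ with at most $t$ ones.

> **Algorithm 1: Sieve**$(X;\,a_1,\dots,a_d;\,t,\alpha,\beta)$
>
> 1. With probability $\beta$, return a uniform element of $\mathcal S$.
> 2. Draw independent bits $o_j$ with means $p_j(\mathbf 1)$. Abort if $o\notin\mathcal S$.
> 3. Deterministically compute $\tilde V_o(X)$ with $V_o(X)\le\tilde V_o(X)\le\min\{K,\,V_o(X)+\min(\alpha,\beta)\}$.
> 4. Return $o$ with probability $e^{\Lambda_o(\mathbf 1)}\big(e^{-\tilde V_o(X)}-e^{-K}\big)$. Otherwise abort.

Line 4 uses a valid probability, since $\min(K,\Lambda_o(\mathbf 1))\le\tilde V_o\le K$.

**Privacy Analysis.** Extend a weight vector for $X$ by $w_x=0$. This preserves $\Lambda_o$ and increases $\pi$ by $2\alpha$. Hence $U_o(X+x)\ge U_o(X)-2\alpha$. Since $\rho$ is monotone, it follows that
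$$\tilde V_o(X+x)\ge\tilde V_o(X)-3\alpha.$$
The probability of returning $o\in\mathcal S$ is exactly
$$(1-\beta)e^{-\tilde V_o(X)}+\Big[\beta/|\mathcal S|-(1-\beta)e^{-K}\Big].$$
The bracket does not depend on $X$, and it is nonnegative because $|\mathcal S|\le(d+1)^t$. Thus Sieve is $3\alpha$-bounded.

**Running Time.** First approximate $\rho$, so as to certify either $\rho\ge\alpha$ or $\rho\le3\alpha/2$. In the first case $V_o=K$. We may also use $\tilde V_o=K$ if $\Lambda_o(\mathbf 1)\ge K-\min(\alpha,\beta)/2$.

Otherwise consider the convex set $\mathcal C=\{w\in[0,1]^X:\Lambda_o(w)\le K\}$. The segment from any $w\notin\mathcal C$ to $\mathbf 1$ contains a point with $\Lambda_o=K$ and a smaller penalty. Therefore
$$U_o=\max_{w\in\mathcal C}\big(\Lambda_o(w)-\pi(w)\big).\tag{1}$$
On $\mathcal C$, Lemma 3.2 gives $\nabla^2\Lambda_o\preceq\frac{15}8\alpha I\preceq\nabla^2\pi$. So (1) maximizes a concave function.

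Each entry of $A$ satisfies $a_j(x)^2\le(AA^\top)_{jj}\le2\rho$. Hence $\Lambda_o$ has a polynomial Lipschitz constant, and $\mathcal C$ contains a cube of inverse-polynomial side. The ellipsoid method therefore approximates (1), and so $V_o$, in polynomial time.

**Utility Analysis.** Let $y=A\mathbf 1$ and $L=\ln(d/\beta)$. Suppose that, for a large constant $C$,
$$\#\{j:y_j>-L\}\le t,\qquad \rho(X)\le\frac{\alpha^2}{C\ln^2(2|X|/\beta)}.\tag{2}$$
We exclude three events in Line 2, each of probability at most $\beta$.

First, a query with $|y_j|\ge L$ might receive the wrong answer. This has probability at most $de^{-L}=\beta$. Outside this event, $o$ is one of at most $2^t$ vectors, all in $\mathcal S$.

Second, $o$ might be one of those vectors whose probability is below $\beta2^{-t}$. Outside this event, $\Lambda_o(\mathbf 1)\le K-\ln(1/\beta)$.

Third, some derivative
$$\partial_x\Lambda_o(\mathbf 1)=\sum_j(p_j(\mathbf 1)-o_j)\,a_j(x)$$
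might be below $-\alpha$. Its summands are independent, centered, and bounded by $\sqrt{2\rho}$. At $w=\mathbf 1$ we have $\sum_j\kappa_j\le t/4+\beta\le K$. The variance is a diagonal entry of the Hessian, so it is at most $5\rho/4$. Bernstein's inequality, (2), and a union bound over $x$ bound this event by $\beta$.

Outside these events, the concave objective in (1) has a nonnegative gradient at $\mathbf 1$, so it is maximized there. Also $\rho\le\alpha/2$. Thus $V_o=\Lambda_o(\mathbf 1)$, and Line 4 accepts with probability at least $e^{-\beta}-\beta\ge1-2\beta$. Accounting for Line 1, we obtain the following.

**Theorem 3.1.** *Sieve is $3\alpha$-bounded and runs in time polynomial in its input size, $1/\alpha$ and $1/\beta$. If (2) holds, then with probability at least $1-6\beta$ it returns $o$ with $o_j=1$ whenever $y_j\ge L$ and $o_j=0$ whenever $y_j\le-L$.*

### 3.4 Noisy Counts and Parameterization

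SieveTree works from the root down. Each cell starts with half of its parent's estimated count. The estimate is then corrected by a binary search on the square-root scale. The children of a uniform cell need no correction, so each call to Sieve has few positives.

Let $\Gamma=\big(C(h+\ln(n\ell))\big)^C$ for a large constant $C$. Set
$$N=\varepsilon n/9,\qquad Z=1+k/\sqrt N,\qquad m_0=k/Z,\qquad R_*=\sqrt{\Gamma Z},$$
$$j_0=\lceil2\ln(2N\ell)\rceil,\qquad Q=2h(j_0+1),\qquad \alpha=\frac1{2Q},\qquad\beta=\frac1{100Q}.$$
The algorithm estimates $m_u=N\ell f(u)$ by $\hat m_u$. We write
$$z_u=\sqrt{m_u+m_0},\qquad \hat z_u=\sqrt{\hat m_u+m_0}.$$

> **Algorithm 2: SieveTree**$(D;\,n,k,\ell,h,\varepsilon)$
>
> 1. Subsample $D$ to obtain $X$, and possibly abort, as in Lemma 2.1. Set $\hat m_{\rm root}=N\ell$.
> 2. For each depth $i=1,\dots,h$:
>    - Expand every cell $v$ of depth $i-1$ that has an estimate $\hat m_v\ge1$. Give each child $u$ the estimate $\hat m_u=\hat m_v/2$.
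>    - For $j=j_0,\dots,0$, with $R=R_*(0.55)^{-j}$, and for $\sigma=+1$ and then $\sigma=-1$:
>      - Put $g_u=\hat z_u+\sigma R/2$ for each of these children. Let $d$ be the number with $g_u\ge0$, and skip this pass if $d=0$.
>      - With $\lambda=4000\ln(d/\beta)$, form for each such child the query
>        $$a_u(x)=\sigma\lambda\,\frac{c_u(x)-(g_u^2-m_0)/N}{R(\hat z_u+R)}.$$
>      - Run Sieve with $t=2k$, and abort if it aborts. For each positive answer, set $\hat m_u=\max(0,g_u^2-m_0)$.
> 3. Spread the estimate of each unexpanded cell uniformly over that cell. Normalize and return the result (the uniform distribution if all estimates are zero).

**Theorem 3.2.** *Let $\varepsilon\le1$ and $N\ge100\Gamma k$. SieveTree is $\varepsilon$-differentially private and runs in polynomial time. Given $n$ records from a $k$-histogram $f$, with probability at least $4/5$ it returns $\hat f$ with*
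$$\ell H^2(f,\hat f)=\tilde O\Big(\frac{k^{3/2}}{\varepsilon n}\Big).$$
*If $f$ is dense, then with the same probability*
$$\ell H^2(f,\hat f)=\tilde O\Big(\frac{k}{\varepsilon n}+\frac{k^2}{(\varepsilon n)^{3/2}}\Big).$$

### 3.5 An Extension

The same search applies without a tree.

**Theorem 3.3.** *Let the records be independent draws from $\mathcal N(\mu,I_d)$, where $\mu$ has at most $k$ nonzero entries and a bound on $\|\mu\|_\infty$ is known. Suppose that $\varepsilon\le1$ and that $\varepsilon n$ exceeds $k$ by a sufficiently large polylogarithmic factor. A polynomial-time $\varepsilon$-differentially private algorithm achieves, with probability $4/5$,*
$$\|\hat\mu-\mu\|_2^2=\tilde O\big(k/(\varepsilon n)+k^2/(\varepsilon n)^{3/2}\big).$$

## 4 A Computational Barrier

We use the bipartite planted clique conjecture, as formulated by Brennan and Bresler [4]. We need only its version with polynomial slack.

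**Conjecture 1.** *Fix $\gamma>0$. Let $n$ and $d$ be polynomially related, and let $a\le n^{1/2-\gamma}$ and $b\le d^{1/2-\gamma}$. No randomized polynomial-time test distinguishes the following with advantage bounded away from zero:*

- *(Null) a uniform matrix in $\{0,1\}^{n\times d}$;*
- *(Planted) such a matrix with a uniformly random $a\times b$ submatrix set to one.*

**Theorem 4.1.** *Assume Conjecture 1. Fix $\varepsilon>0$, $\nu\in(1,2]$ and $\gamma\in(0,1)$, and let $n=\lceil k^\nu\rceil$. There are $h=O(\log k)$ and $\ell=\Theta(k^3)$ for which no polynomial-time $\varepsilon$-differentially private algorithm achieves*
$$\ell H^2(f,\hat f)\le k^{2-\gamma}/n^{3/2}$$
*with probability $2/3$ for all large $k$ and all dense $k$-histograms $f$. The same bound holds for the squared error in Theorem 3.3, with $d=\Theta(k^3)$.*

The reduction chooses $b$ cells and makes them uneven. A planted submatrix creates $b$ further cells, the decoys. Outside a small group of users, the decoys behave exactly like the chosen cells. Telling the two kinds apart requires $\Omega(b)$ bits from that group, and pure privacy forbids this. A private learner thus succeeds on null inputs and fails on planted ones.

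### 4.1 The Reduction

Let $d$ be the power of two in $[k^3,2k^3)$. Set
$$h=1+\log_2d,\quad \ell=4d,\quad b=\lfloor k/h\rfloor,\quad a=\lfloor n^{1/2-\gamma/4}\rfloor,\quad r=\Big\lfloor\frac b{2\varepsilon a}\Big\rfloor.$$
Since $n\le k^2$, we have $r\to\infty$. Identify the columns of the input matrix with the $d$ cells of depth $h-1$.

For a set $B$ of $b$ cells and a bias $c$, define $f_B$ as follows. Each of the $d$ cells has mass $1/d$. Cells in $B$ divide their mass in proportions $(1+c)/2$ and $(1-c)/2$, and other cells divide it evenly. For $c\le1/2$, this is a dense $k$-histogram.

Steps 1 and 2, and the cloning in Step 4, follow the average-case reductions of [5, 4].

**Step 1: Pass to Gaussians.** Let $\mu_0=1/\ln(nd)$, and let $\phi_s$ be the density of $\mathcal N(s,1)$. Replace each one by a draw from $\phi_{\mu_0}$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_{\mu_0})_+$, using rejection sampling.

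We have $\int(\phi_{\mu_0}-2\phi_0)_+\le e^{-\Omega(1/\mu_0^2)}$. So, up to total variation $o(1)$, the resulting matrix $Y$ has independent Gaussian entries of variance one. Their mean is $\mu_0$ on the planted submatrix, if there is one, and zero elsewhere. We analyze this ideal matrix.

**Step 2: Mix the rows.** Let $M$ be a sum of $r$ independent uniform $n\times n$ permutation matrices. Put
$$W=\frac{(r/n)\mathbf 1\mathbf 1^\top-M}{\sqrt r\,\ln n}.$$
The matrix Hoeffding inequality gives $\|W\|\le1$ with probability $1-o(1)$. Otherwise the test answers arbitrarily.

Replace each column $Y_j$ by $WY_j+\mathcal N(0,I-WW^\top)$. The entries are again independent with variance one. In the null case their means are zero.

In the planted case, let $S$ and $B_0$ be the planted rows and columns. Let $G$ be the support of $M\mathbf 1_S$, so that
$$|G|\le ar\le b/(2\varepsilon).$$
In every column of $B_0$, every row outside $G$ has mean
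$$c_0=\frac{\mu_0a\sqrt r}{n\ln n}.$$

**Step 3: Add the true signal.** Choose a uniform set $B$ of $b$ columns, and add $c_0$ to all their entries.

**Step 4: Produce records.** Let $J=\lceil\ln^2(nd)\rceil$. An entry $y\sim\mathcal N(s,1)$ yields $J$ independent $\mathcal N(s/\sqrt J,1)$ variables, namely the coordinates of
$$y\mathbf 1/\sqrt J+\mathcal N(0,I-\mathbf 1\mathbf 1^\top/J).$$
For each row, draw $\ell$ uniform cells. Send the $i$-th point in a cell to its left or right child according to the sign of that entry's $i$-th variable. Send any points beyond the $J$-th to the left. With probability $1-o(1)$, no row has such points.

In the null case, the records are within total variation $o(1)$ of $n$ independent records from $f_B$. The bias is $c=2\Phi(c_0/\sqrt J)-1=o(1)$, where $\Phi$ is the standard normal distribution function. Moreover,
$$bc^2=\tilde\Theta(bc_0^2)=\tilde\Theta(ab^2/n^2)=\tilde\Theta\big(k^2n^{-3/2-\gamma/4}\big).\tag{3}$$

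### 4.2 Why a Private Learner Fails on Planted Inputs

**Lemma 4.1.** *For each $b$-set $B$, let $\mathcal E_B$ be a set of outputs. Suppose that $\mathcal E_B$ and $\mathcal E_{B'}$ are disjoint whenever $|B\triangle B'|>b/10$. In the planted case, any $\varepsilon$-differentially private algorithm $\mathcal A$, run on the records $D$ of the reduction, satisfies $\Pr[\mathcal A(D)\in\mathcal E_B]=o(1)$.*

*Proof.* The sets $B$ and $B_0$ are disjoint except with probability at most $b^2/d=o(1)$. Condition on disjointness, on $S$ and $M$, and on the union $B\cup B_0$. Then $B$ is a uniform half of this union. The law of the records outside $G$ depends only on the union, so those records are independent of $B$.

A fixed output belongs to $\mathcal E_B$ for at most
$$\Big(\sum_{i\le b/20}\binom bi\Big)^2\le2^{0.6b}$$
of the $\binom{2b}b$ halves. For large $b$, this is at most a $2^{-b}$ fraction. Deleting the records of $G$ one at a time gives
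$$\Pr[\mathcal A(D)\in\mathcal E_B]\le e^{\varepsilon|G|}\Pr[\mathcal A(D\setminus G)\in\mathcal E_B]\le e^{b/2}2^{-b}=o(1).\qquad\square$$

If privacy is defined by replacement, replace these records with a fixed record instead.

*Proof of Theorem 4.1.* Let $\tau=k^{2-\gamma}/(n^{3/2}\ell)$ and $\mathcal E_B=\{g:H^2(g,f_B)\le2\tau\}$. Each cell in $B\triangle B'$ contributes
$$\frac1d\Big(1-\frac{\sqrt{1+c}+\sqrt{1-c}}2\Big)\ge\frac{c^2}{8d}$$
to $H^2(f_B,f_{B'})$. By (3) and $n\le k^2$, we have $bc^2/(d\tau)\to\infty$. The triangle inequality for $H$ then gives the hypothesis of Lemma 4.1.

Run the supposed learner and compute $H^2(\hat f,f_B)$ to within $\tau/2$. This is efficient because the reduction knows $B$ and the domain has $2d$ points. Answer "null" if the computed value is at most $3\tau/2$. This happens with probability at least $2/3-o(1)$ in the null case and $o(1)$ in the planted case, contradicting Conjecture 1.

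For Gaussian means, use the rows after Step 3 as records. Their null law is $\mathcal N(c_0\mathbf 1_B,I_d)$, and two such means have squared distance $c_0^2|B\triangle B'|$. The same argument applies. $\square$

## 5 Private Markov Models

A *prediction suffix tree* (PST) [20] generates a sequence one symbol at a time. Its nodes are strings, and a child extends its parent by one symbol on the left. The longest node that is a suffix of the history gives the law of the next symbol. As in [1], there are start and end markers, and a record is one whole sequence.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1]$ and $\gamma\in(0,1/3)$. Consider PSTs with at most $k$ nodes, alphabet size and depth $O(\log k)$, and expected sequence length $O(k^3\log k)$. The task is to learn the law of a sequence to total variation $1/4$, with probability $2/3$, under $\varepsilon$-differential privacy.*

*(a) With unbounded time, $\tilde O(k)$ independent sequences suffice.*

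*(b) Under Conjecture 1, no polynomial-time algorithm succeeds for all large $k$ with $\lceil k^{4/3-\gamma}\rceil$ sequences. This holds even if it may output any model whose probabilities can be evaluated in polynomial time.*

Under the conjecture, then, no efficient choice of split score or noise calibration makes a purely private PST learner statistically optimal. The obstruction is already present at logarithmic depth.

## 6 Connections to SVT and Robustness

The binary SVT of Lee and Clifton [18] was claimed to answer arbitrarily many threshold queries with constant noise. The claim was refuted in [1, 19]. The counterexample in [1] repeats the same queries many times, and such repetition makes $\rho$ large. Theorem 3.1 shows that a batch with boundedly many positives can be answered with constant noise when $\rho$ is small. Its privacy guarantee does not depend on that condition.

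Georgiev and Hopkins [6] derive hardness by showing that private algorithms with very small failure probability are robust to corruptions. Constant success probability does not give the robustness that argument needs. Lemma 4.1 instead applies a packing argument, in the style of [13], to many nearby datasets, each of which looks uncorrupted.

Chen, Sridharan and Steurer [7] give an efficient, purely private estimator of sparse Gaussian means. At constant accuracy it uses $\tilde O(k^2+k/\varepsilon)$ samples. For fixed $\varepsilon$, selecting coordinates one at a time uses $\tilde O(k^{3/2})$. Theorems 3.3 and 4.1 identify $4/3$ as the exponent for fixed $\varepsilon$, conditionally on Conjecture 1. The estimator of [7] remains better for very small $\varepsilon$, and it is also robust.

## 7 Additional Related Work

Recent work on heavy nodes in trees [23, 24] improves the dependence on height when each person contributes one root-to-leaf path. User-level learning has been studied for discrete distributions [22] and for ergodic Markov chains on a known state space [21]. Our lower bounds concern finding an unknown structure among many candidates.

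Lemma 3.1 uses established ideas: private hypothesis selection [15, 16], Hellinger tests [14], and sparse selection under approximate privacy [3, 17]. The function $U_o$ is a Lipschitz extension over subsets, related to those in [11]. Likelihood envelopes appear in [9, 10]. Those constructions require normalization and are not efficient in general, whereas ours is sampled by rejection. Successive refinement of a private estimate appears in [25].

## 8 Concluding Remarks

Assuming the bipartite planted clique conjecture, pure privacy and polynomial time together make a hierarchical decomposition polynomially harder to learn. For dense histograms and fixed $\varepsilon$, SieveTree matches the resulting worst-case barrier.

Several gaps remain. For histograms with light leaves, the exponent for constant error lies between $4/3$ (conditionally) and $3/2$. We have no matching algorithm for general PSTs. We do not claim optimal dependence on $\varepsilon$, or optimality for short records. Finally, our error bounds depend polynomially on $h$, and we have not evaluated SieveTree experimentally.

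## Appendix A: Proofs

**Proof of Lemma 2.1.** With the forced abort, inserting a kept record multiplies the probability of any outcome by at most 10. For ordinary outputs this holds because $e^2<10$. For abort it holds because that outcome always has probability at least $1/10$. Now condition on whether the additional record is kept. The overall probability ratio lies in $[1-q,\,1+9q]\subseteq[e^{-\varepsilon},e^\varepsilon]$. $\square$

**Proof of Lemma 3.2.** Let $D_\kappa=\operatorname{diag}(\sqrt{\kappa_j})$. The Hessian $A^\top D_\kappa^2A$ has the same largest eigenvalue as $D_\kappa AA^\top D_\kappa$. For a unit vector $v$,
$$v^\top D_\kappa AA^\top D_\kappa v\le\frac\rho4+\frac\rho K\Big(\sum_j\sqrt{\kappa_j}\,|v_j|\Big)^2\le\frac\rho4+\frac\rho K\sum_j\kappa_j.$$
Both $-\ln p_j$ and $-\ln(1-p_j)$ are at least $\kappa_j$. Hence $\sum_j\kappa_j\le\Lambda_o(w)$. $\square$

For Theorem 3.2 we need a concentration bound. Put $\xi_u(x)=c_u(x)-\ell f(u)$. The parameters satisfy
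$$1/2\le m_0\le\min(k,\sqrt N),\qquad Z\le1+\sqrt k.$$

**Lemma A.1.** *There is $P=O((h+\ln N)^3)$ such that the following hold with probability at least $0.97$. First, $N/2\le|X|\le2N$. Second, at every depth, with vectors indexed by the cells of that depth,*
$$\Big|\sum_{x\in X}\xi_u(x)\Big|\le Pz_u,\qquad \sum_{x\in X}\xi(x)\xi(x)^\top\preceq P\operatorname{diag}(z_u^2)+E,$$
*for a symmetric $E$ with $|E_{uv}|\le Pz_uz_v/m_0$.*

*Proof.* The size bound is Chernoff's inequality. Condition on $|X|$, so that the kept records are independent draws. The linear bound follows from Bernstein's inequality and a union bound over cells.

The covariance of $\xi$ is at most $\ell\operatorname{diag}(f(u))$. So the expectation of the matrix sum is at most $2\operatorname{diag}(m_u)$, and it remains to bound the fluctuations.

Let $\zeta_u$ be the centered indicator that a single point lies in $u$. Distinct cells $u,v$ of one depth are disjoint, which gives $\mathbb E\zeta_u^2\zeta_v^2\le9f(u)f(v)$. Therefore
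$$\mathbb E\xi_u^2\xi_v^2=\ell\,\mathbb E\zeta_u^2\zeta_v^2+\ell(\ell-1)\big(\mathbb E\zeta_u^2\,\mathbb E\zeta_v^2+2(\mathbb E\zeta_u\zeta_v)^2\big)\le12\ell^2f(u)f(v).$$
Bernstein's inequality also gives, for $p\ge2$,
$$\|\xi_u\|_{2p}\le Cp\sqrt{\ell f(u)+1}\le Cp\,z_u/\sqrt{m_0}.$$

Rosenthal's inequality states that a sum of $s$ independent copies of a centered variable $Y$ has $L_p$ norm at most $Cp(\sqrt s\,\|Y\|_2+s^{1/p}\|Y\|_p)$. Take $p=C(h+\ln N)$. The fluctuation of an off-diagonal entry then has $L_p$ norm at most
$$Cp^3\big(\sqrt{m_um_v/N}+z_uz_v/m_0\big)\le2Cp^3z_uz_v/m_0.$$
On the diagonal, $\mathbb E\xi_u^4\le\ell f(u)+3\ell^2f(u)^2$ gives the bound $Cp^3z_u^2$. Markov's inequality and a union bound over at most $4^{h+1}$ pairs complete the proof, with $E$ the off-diagonal fluctuation. $\square$

**Proof of Theorem 3.2.**

*Privacy and time.* There are at most $Q$ calls to Sieve. Their queries depend only on public parameters and earlier answers. The composition is $3/2$-bounded, so Lemma 2.1 applies.

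In any run, at most $2kQ$ corrections occur, and each has polynomial magnitude. The estimates at each depth therefore have a polynomial sum. Only polynomially many cells are expanded, so every call has polynomial size and $k\le K=\tilde O(k)$.

*The invariant.* Assume the event of Lemma A.1. We show by induction that every processed cell ends with
$$|z_u-\hat z_u|\le0.55R_*,\tag{4}$$
as long as all calls are accurate. Along the way we verify (2) for each call. The root has no error.

A new child starts with error at most $\sqrt{2N\ell}+R_*$, which is at most the first value of $R$.

Call a child $u$ *quiet* if its parent $v$ is contained in a leaf of the true tree. Then $m_u=m_v/2$, and initially $\hat m_u=\hat m_v/2$. Since $z_u\ge z_v/\sqrt2$ and $\hat z_u\ge\hat z_v/\sqrt2$,
$$|z_u-\hat z_u|=\frac{|m_v-\hat m_v|}{2(z_u+\hat z_u)}\le\frac{|z_v-\hat z_v|}{\sqrt2}<0.45R_*.\tag{5}$$
At most $2k$ children are not quiet.

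*Query values.* Consider a call at which all errors $|z_u-\hat z_u|$ are at most $R$. Its query totals are
$$y_u=\sigma\lambda\,\frac{(|X|/N)(z_u^2-g_u^2)+\sum_x\xi_u(x)}{R(\hat z_u+R)}.$$
Suppose that $|z_u-g_u|\ge R/20$. Then $\hat z_u+R\le z_u+2R\le41(z_u+g_u)$, so
$$|z_u^2-g_u^2|\ge R(\hat z_u+R)/820.$$
The sampling term contributes at most $\lambda P/R\le\lambda/4000$. Thus $y_u$ has the sign of $\sigma(z_u-g_u)$ and magnitude at least $\lambda/4000=L$. In other words,
$$\sigma(z_u-\hat z_u)\ge0.55R\ \Rightarrow\ y_u\ge L,\qquad \sigma(z_u-\hat z_u)\le0.45R\ \Rightarrow\ y_u\le-L.\tag{6}$$
By (5) and (6), quiet cells have $y_u\le-L$ and are never corrected. This proves the first condition in (2).

*Correlation.* Write $a(x)=\sigma\lambda(\xi'(x)/R+\eta/N)$, where
$$\xi'_u=\frac{\xi_u}{\hat z_u+R},\qquad \eta_u=\frac{z_u^2-g_u^2}{R(\hat z_u+R)}.$$
We have $|\eta_u|\le3$ and $z_u\le\hat z_u+R$. Also
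$$AA^\top\preceq2\lambda^2\Big(R^{-2}\sum_x\xi'(x)\xi'(x)^\top+|X|N^{-2}\eta\eta^\top\Big).$$
Apply Lemma A.1, and place the last term in the entrywise-bounded matrix. Since $K\ge m_0$,
$$\rho\le2\lambda^2K\Big(\frac P{m_0R^2}+\frac{18}N\Big)=\frac{\tilde O(1)}\Gamma.$$
Here we used $m_0R^2\ge\Gamma k$ and $N\ge\Gamma k$. The hidden factor can be bounded independently of $\Gamma$, since $\Gamma\le N$. The choice of $\Gamma$ now gives the second condition in (2).

*Progress.* By (6), a corrected cell had $\sigma(z_u-\hat z_u)\in(0.45R,R]$. Moving by $R/2$ leaves error at most $R/2$, and truncating $\hat m_u$ at zero cannot increase the error. An uncorrected cell has $\sigma(z_u-\hat z_u)<0.55R$. This includes cells omitted because $g_u<0$, since they have $\sigma=-1$ and $\hat z_u<R/2$.

After both signs, all errors are at most $0.55R$. This proves (4). The probability that everything succeeds is at least $0.9(1-0.03-6\beta Q)>4/5$.

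*Final error.* The domain is partitioned into at most $k+1$ cells of two kinds: true leaves that were reached, and true internal nodes that were reached but not expanded. We bound each cell's contribution to $\sum_y(\sqrt{m_y}-\sqrt{\hat m_y})^2$, where $y$ ranges over points of the domain.

On a true leaf $v$, both measures are uniform, because all descendants are quiet. The contribution is $e_v=(\sqrt{m_v}-\sqrt{\hat m_v})^2$. By (4),
$$\Delta_v:=|m_v-\hat m_v|\le2R_*\sqrt{m_v}+2\sqrt{\Gamma k}+R_*^2,\qquad e_v\le\min(\Delta_v,\Delta_v^2/m_v).$$
If $\Delta_v\le4R_*\sqrt{m_v}$, then $e_v\le16R_*^2$. Otherwise $e_v\le\Delta_v\le4\sqrt{\Gamma k}+2R_*^2$. In both cases $e_v=\tilde O(\sqrt k)$.

If $f$ is dense, then $m_v\ge N\ge\max(m_0,R_*^2)$. Since $\sqrt{\Gamma k}=R_*\sqrt{m_0}$, we get $\Delta_v\le5R_*\sqrt{m_v}$, and so $e_v=\tilde O(Z)$.

An unexpanded internal node $v$ has $\hat m_v<1$. By (4),
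$$m_v\le1+R_*\big(2\sqrt{m_0+1}+R_*\big).$$
This is $\tilde O(\sqrt k)$ and is less than $N$. Such a node contributes at most $m_v+1$, and it cannot occur when $f$ is dense.

The total is therefore $\tilde O(k^{3/2})$ in general and $\tilde O(kZ)$ for dense $f$. Normalizing a vector at most doubles its distance to a unit vector. Hence $\ell H^2(f,\hat f)$ is at most $2/N$ times the total. This also holds trivially if $\hat m=0$. $\square$

**Proof of Theorem 3.3.** Subsample as before and start from $\hat\mu=0$. Run the same two-sign search. Let $R$ decrease by factors of $0.55$, from above the known bound on $\|\mu\|_\infty$ down to $\sqrt{\Gamma Z/N}$. Here $\Gamma$ is a sufficiently large polylogarithm, and $\alpha,\beta$ are set from the number of calls as before. Use
$$g_j=\hat\mu_j+\sigma R/2,\qquad a_j(x)=\frac{\sigma\lambda(x_j-g_j)}{NR},$$
and set $\hat\mu_j=g_j$ after a positive answer.

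Let $\xi=x-\mu$. With probability $0.97$, we have $N/2\le|X|\le2N$, and all entries of $\sum_x\xi$ and of $\sum_x\xi\xi^\top-|X|I$ are $\tilde O(\sqrt N)$. So (6) holds with $\mu_j-\hat\mu_j$ in place of $z_u-\hat z_u$, and zero coordinates are never corrected. The decomposition used above gives
$$\rho=\tilde O\Big(\frac{N+k\sqrt N}{N^2R^2}+\frac kN\Big)=\frac{\tilde O(1)}\Gamma.$$
Thus (2) holds in every call. The final squared error is at most $k\Gamma Z/N$. $\square$

**Proof of Lemma 3.1.** (a) Let $\mathcal H$ be a finite family of laws for a record, and let $F_0$ be the true law. Define
$$\psi_{F,G}=\frac{\sqrt G-\sqrt F}{\sqrt G+\sqrt F},$$
with $0/0=0$. Baraud and Birgé [14] prove that, for absolute constants $a_0,a_1,a_2>0$,
$$\mathbb E\psi_{F,G}\le a_0H^2(F_0,F)-a_1H^2(F_0,G),\qquad \mathbb E\psi_{F,G}^2\le a_2\big(H^2(F_0,F)+H^2(F_0,G)\big).$$
By Bernstein's inequality, with probability $0.95$ all pairs satisfy
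$$\sum_x\psi_{F,G}(x)\le CnH^2(F_0,F)-\tfrac{a_1}2nH^2(F_0,G)+C\ln(2|\mathcal H|).$$

The loss $s(F)=\max_G\sum_x\psi_{F,G}(x)$ has sensitivity one. Suppose that some $F_*\in\mathcal H$ has $H^2(F_0,F_*)\le1/n$. Then $s(F_*)\le C\ln(2|\mathcal H|)$. Antisymmetry gives
$$s(F)\ge\tfrac{a_1}2nH^2(F_0,F)-C\ln(2|\mathcal H|).$$
So the exponential mechanism returns, with overall probability at least $0.9$, a law at squared Hellinger distance
$$O\big(\ln(2|\mathcal H|)/(\varepsilon n)\big).\tag{7}$$

For histograms, enumerate the trees and round leaf masses to multiples of $1/(n\ell(k+1))$. Some member is within total variation $1/n$ of the law of a record, and $\ln|\mathcal H|=\tilde O(k)$. Finally, $1-(1-H^2)^\ell\le\theta\le1/2$ implies $\ell H^2\le2\theta$.

(b) Run Algorithm 2 without subsampling or forced abort, with $N=m_0=n$ and $Z=1$. Clip each $a_u(x)$ to magnitude
$$\Delta=\lambda\big(P/(R_*\sqrt n)+3/n\big).$$
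With probability $0.97$, Bernstein's inequality gives $|\xi_u(x)|\le Pz_u/\sqrt n$ and $|\sum_x\xi_u(x)|\le Pz_u$ for all $u$ and $x$. Clipping then changes nothing while the invariant holds.

Replace Sieve by the approximate-privacy SVT with cutoff $2k+1$ and budget $(\varepsilon/Q,\delta/Q)$. For queries of sensitivity $\Delta$, this mechanism answers correctly outside a margin $\tilde O(\Delta\sqrt k)$, with probability $1-\beta$, provided that at most $2k$ queries exceed the lower end of the margin [3, Section 3.6]. For large $\Gamma$ and $n\ge100\Gamma k$, the margin is below $L$. The proof of (4) and the dense case of the final error bound now apply, and give error $\tilde O(k/n)$. $\square$

**Proof of Theorem 5.1.** (a) Enumerate the trees. Round each prediction to total variation $1/(n\bar\ell)$, where $\bar\ell$ bounds the expected length. Coupling the two processes step by step bounds the total variation between their sequence laws by $1/n$. Treat nontermination as one extra outcome. The family has logarithmic size $\tilde O(k)$. Now apply (7) and the inequality $\mathrm{TV}\le\sqrt2H$.

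(b) Use Section 4.1 with $n=\lceil k^{4/3-\gamma}\rceil$ and $b=\lfloor k/(4h^2)\rfloor$. Encode a point $y$ by the symbols $(1,y_1),\dots,(h,y_h)$. Let $F_B$ be the law that emits independent encoded points from $f_B$ and stops after each point with probability $1/d$.

This law is a PST over $2h$ symbols. The previous symbol determines the prediction, except after the $b$ strings of length $h-1$ that encode cells of $B$. Adding these contexts and their siblings takes at most
$$1+(2h+1)\big(1+b(h-2)\big)\le k$$
nodes. The expected length is $O(dh)$.

In Step 4, draw a geometric number of cells with mean $d$. Visits to any one cell have a geometric tail, so $J$ variables still suffice with probability $1-o(1)$. The null records thus simulate $F_B$, and the proof of Lemma 4.1 is unchanged.

Equation (3) now gives $bc^2\to\infty$. Suppose that $|B\triangle B'|>b/10$, and let $\theta=H^2(f_B,f_{B'})\ge bc^2/(80d)$. Summing over the number of points gives
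$$1-H^2(F_B,F_{B'})=\sum_{i\ge1}\frac1d\Big(1-\frac1d\Big)^{i-1}(1-\theta)^i\le\frac1{1+(d-1)\theta}=o(1).$$
Hence $\mathrm{TV}(F_B,F_{B'})\to1$. The total variation balls $\mathcal E_B$ of radius $0.4$ therefore satisfy the hypothesis of Lemma 4.1.

Given the learner's output $\hat F$, estimate
$$\mathrm{TV}(F_B,\hat F)=\mathbb E_{x\sim F_B}\big(1-\hat F(x)/F_B(x)\big)_+$$
by sampling, to within $0.05$ with probability $1-o(1)$. Answer "null" if the estimate is at most $0.3$. The test accepts null inputs with probability at least $2/3-o(1)$ and planted inputs with probability $o(1)$. This contradicts Conjecture 1. $\square$
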